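# Predictive Coding Machine without Coercivity: Convergent Codes and a Linear Rate to Criticality

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictive coding machine (PCM) trains a deep neural network (DNN) encoder to output sparse or low-rank codes. Its known convergence theorem assumes that the training objective is coercive in the weights. This fails for the standard models with a hidden layer, and some PCMs have no critical point at all. We remove the assumption for models definable in $\mathbb R_{\mathrm{an,exp}}$, which include tanh and sigmoid encoders with the $\ell_1$ or nuclear norm. We propose gradient descent guided by extrapolation (GDgE). From almost every initial point, the weights either converge or tend to infinity in a limiting direction. For sparse and low-rank coding, the whole sequence of codes converges in both cases. The optimality residual falls below $\varepsilon$ after $N_0+O(nL\log(1/\varepsilon))$ passes, where $n$ is the number of weights and $L$ is the depth. Only the additive constant $N_0$ depends on the data. We also show that a positive power of $\log(1/\varepsilon)$ is unavoidable for deterministic methods under our assumptions.

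## Introduction

Sparse and low-rank codes are expensive to infer, because each sample needs its own iterative solve. Li, Liu, and Fu (2018) proposed PCM, which substitutes the output of a DNN for the code and minimizes the coding objective over the weights. They train it by gradient descent guided by accelerated proximal gradient (GDgAPG). Their Theorem 1 states that, for a convex coding model, a smooth encoder and a coercive training objective, the iterates are bounded and their accumulation points are critical. Much more is now known about composite problems of this type, but three limitations remain.

First, convergence theorems need bounded weights. This is so for descent methods under the Kurdyka–Łojasiewicz inequality (Attouch, Bolte, and Svaiter 2013), for the prox-linear method (Pauwels 2016), and for the subgradient method (Lai and Song 2025). In PCM, setting the top layer to zero makes the objective independent of all other weights, so coercivity cannot supply this bound. Ji and Telgarsky (2020) treat diverging weights, but for gradient flow on homogeneous networks with classification losses.

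Second, the rates that allow unbounded weights are polynomial. For a Lipschitz convex outer function, Drusvyatskiy and Paquette (2019) obtain $\widetilde O(\varepsilon^{-3})$ operations. For a primal–dual residual like ours, the minimax method of Kong and Monteiro (2021) takes $O(\varepsilon^{-5/2})$. Pan, Zheng, and Li (2026) give lower bounds for such minimax problems.

Third, faster rates need a finite solution. Davis and Jiang (2022) obtain $O(\log^3(1/\varepsilon))$ calls near a minimizer with quadratic growth and smooth substructure. Charisopoulos and Davis (2022) obtain superlinear convergence under sharpness and semismoothness. Homotopy endgames reach singular solutions by extrapolating a Puiseux series (Morgan, Sommese, and Wampler 1992; Karapetyants, Kolmogorov, and Zapata 2026). When sigmoid or tanh units saturate, there need be no solution and no Puiseux series.

In this paper, we follow the weight decay path as the decay vanishes, even when this path goes to infinity. Our contributions are as follows.

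- We prove convergence of the whole code sequence without coercivity in the weights. We also describe the limiting behavior of the weights.
- We prove a linear rate for the optimality residual. Its ratio depends only on the architecture, and no growth condition, error bound or rank condition is assumed. To our knowledge, no faster-than-polynomial rate was known for this class without a finite limit point.
- We prove an $\Omega(\log^{1/3}(1/\varepsilon))$ lower bound for deterministic methods, which excludes the doubly exponential rate of Newton's method.

Several ingredients come from earlier work. The generic anchor is from probability-one homotopies (Chow, Mallet-Paret, and Yorke 1978). Vanishing Moreau smoothing is used by Böhm and Wright (2021), and Graña Drummond and Peterzil (2002) use definability to prove convergence of a path. Our Lemma 1 is a variant of the continuation theory of Kaiser and Speissegger (2019). We prove the form we need by the field extension method of van den Dries, Macintyre, and Marker (1994).

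**Notation.** Unmarked norms are Euclidean or operator norms. *Definable* means definable in $\mathbb R_{\mathrm{an,exp}}$, the real field with the exponential and the restrictions of analytic functions to compact cubes. The Moreau envelope is $g_\lambda(x)=\min_z\{g(z)+\|x-z\|^2/(2\lambda)\}$, and the minimizer is $\mathrm{prox}_{\lambda g}(x)$. Constants $C$ may depend on the instance and may change between lines.

## Predictive Coding Machine (PCM)

In this section, we formulate the problem, describe the algorithm, and state its guarantees.

### Problem formulation

Let $\theta\in\mathbb R^n$ collect the weights, and let $d(\theta)\in\mathbb R^p$ stack the encoder outputs $s(W_L\cdots s(W_2y))$ over the training samples $y$. PCM is
$$\min_\theta\ \mathcal F(\theta):=F(d(\theta)),\qquad F=f+g.\tag{1}$$
We assume the following.

- **(A1)** $f\ge0$ has a Lipschitz gradient, and $g\ge0$ is proper, convex and lower semicontinuous.
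- **(A2)** $d$ is $C^1$, and there is an integer $b\ge0$ with this property: for every $R\ge1$, on the ball $\|\theta\|\le R$, the quantities $\|d\|$, $\|\nabla d\|$ and the Lipschitz constant of $\nabla d$ are at most $CR^b$.
- **(A3)** $f$, $g$ and $d$ are definable.

Compared with Li, Liu, and Fu, we drop coercivity and the convexity of $f$. We also weaken their Lipschitz assumption on $\nabla d$, which implies (A2) with $b=2$. We add nonnegativity and (A3), which their sparse and low-rank models satisfy.

We measure criticality by the residual
$$r(\theta)=\inf_{z,\ w\in\partial g(z)}\max\Big\{\|d(\theta)-z\|,\ \big\|\nabla d(\theta)^\top\big(\nabla f(d(\theta))+w\big)\big\|\Big\}.\tag{2}$$

Without coercivity, a critical point need not exist. Take one sigmoid unit $d(\theta)=s(\theta)$ and the sparse coding model $F(x)=(x-1)^2+3|x|$. Then $\mathcal F=s^2+s+1$ has a positive derivative everywhere. The optimal code $0$ is approached only as $\theta\to-\infty$.

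### GD guided by extrapolation (GDgE)

Let $a$ be the initial weights. For $u\ge1$, put $\lambda=e^{-u}$ and
$$H_u=(f+g_\lambda)\circ d,\qquad \Phi_u(\theta)=H_u(\theta)+\frac\lambda2\|\theta-a\|^2.\tag{3}$$
With $x=d(\theta)$ and $z=\mathrm{prox}_{\lambda g}(x)$, the gradient of $\Phi_u$ is
$$G_u(\theta)=\nabla d(\theta)^\top\Big(\nabla f(x)+\frac{x-z}{\lambda}\Big)+\lambda(\theta-a).\tag{4}$$
A *pass* is one evaluation of $\Phi_u$ and $G_u$. It uses one forward propagation, one proximal step and one backpropagation.

A *Newton step* for $G_u$ at $y$ takes $n+1$ passes. Put $\sigma=\|G_u(y)\|$, and let $B$ have columns $(G_u(y+\sigma e_i)-G_u(y))/\sigma$, where the $e_i$ are the coordinate vectors. The step returns $y-B^{-1}G_u(y)$. If $\sigma=0$ or $B$ is singular, it returns $y$.

The algorithm accepts any sequence of *guides* $\xi_1,\xi_2,\ldots\in\mathbb R^n$ with $\mathcal F(\xi_1)<\infty$. They may all be equal, or they may come from another trainer such as GDgAPG. Set
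$$K=120(b+1),\qquad u_k=1.05^k,\qquad\lambda_k=e^{-u_k}.$$
Iteration $k$ has three steps.

- **Step 1:** Put $u=u_{k-1}$, $h=e^{-Ku}$, $m=\lceil2Ku\rceil$ and $t_j=u+jh$. For $j=0,\dots,m$, compute $y_j$ by
$$\nu_j=\big\lceil\log_{3/2}\big(4m/\max\{j,1\}\big)\big\rceil\tag{5}$$
Newton steps for $G_{t_j}$. Start from $\theta_{k-1}$ if $j=0$, and otherwise from
$$\sum_{i=1}^j(-1)^{i+1}\binom ji y_{j-i}.\tag{6}$$
Let $\widetilde\theta_k$ be the value at $u_k$ of the polynomial of degree at most $m$ through the points $(t_j,y_j)$.
- **Step 2:** Let $\xi$ minimize $\Phi_{u_k}$ among $\xi_1,\dots,\xi_k$. If $\Phi_{u_k}(\xi)<\Phi_{u_k}(\widetilde\theta_k)-\lambda_k$, select $\xi$ and call the iteration a *switch*. Otherwise select $\widetilde\theta_k$.
- **Step 3:** From the selected point, run gradient descent on $\Phi_{u_k}$ with Armijo backtracking. Let $\theta_k$ be the first point with $\|G_{u_k}(\theta_k)\|\le\lambda_k^K$.

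> **Algorithm 1** PCM via GD guided by extrapolation.
>
> **Initialize:** $\theta_0=a$.
> **for** $k=1,2,3,\dots$ **do**
>   predict $\widetilde\theta_k$ by Step 1,
>   compare it with the guides by Step 2,
>   compute $\theta_k$ by Step 3.
> **end for**

Step 3 terminates because $\Phi_{u_k}$ is coercive and has a locally Lipschitz gradient.

### Convergence Guarantee

For the iterates of Algorithm 1, write
$$x_k=d(\theta_k),\qquad z_k=\mathrm{prox}_{\lambda_kg}(x_k),\qquad w_k=\frac{x_k-z_k}{\lambda_k}\in\partial g(z_k),$$
and $v_k=\nabla d(\theta_k)^\top(\nabla f(x_k)+w_k)$. All proofs are in the supplementary materials below.

**Theorem 1.** *Assume (A1)–(A3). For almost every $a$ and every sequence of guides, the following hold.*

1. *$r(\theta_k)\to0$. Either $\theta_k$ converges, or $\|\theta_k\|\to\infty$ and $\theta_k/\|\theta_k\|$ converges.*
2. *If the coding objective $F$ is coercive, or if $\theta_k$ converges, then $x_k$ converges to a point $\widehat x$ with $F(\widehat x)\le\inf_j\mathcal F(\xi_j)$.*
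3. *If, in addition, $g$ is finite near $\widehat x$, then $(1+\|\theta_k\|)\|v_k\|\to0$. In this case, $\theta_k\to\widehat\theta$ implies $0\in\partial\mathcal F(\widehat\theta)$.*
4. *If $\mathcal F$ is coercive and $g$ is Lipschitz, then the whole sequence $\theta_k$ converges to a critical point.*

The next statement gives the rate.

**Proposition 1.** *There is an absolute constant $c$ with the following property. In the setting of Theorem 1 there is $N_0<\infty$ such that, for every $\varepsilon\in(0,1)$, Algorithm 1 reaches $r(\theta_k)\le\varepsilon$ within*
$$N_0+c\,n(b+1)\log(1/\varepsilon)\tag{7}$$
*passes. All later iterates satisfy the same residual bound.*

The logarithm cannot be replaced by an iterated logarithm.

**Proposition 2.** *Fix a deterministic algorithm that uses values and first derivatives, together with its initial point. There is an instance satisfying (A1)–(A3), with $n=1$, $d(\theta)=\theta$, $g=0$ and $f$ strongly convex, on which the $N$th query has residual at least $\exp(-(N+N_1)^3)$ for every $N$. Here $N_1$ is an absolute constant.*

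**Remark 1.** Coercivity of $F$ concerns the codes, and it holds whenever $g$ is a positive multiple of a norm. It places no restriction on the weights. The sigmoid example shows that the second alternative in part 1 is necessary. There the critical point of $\Phi_u$ is asymptotic to $\log\lambda$, so it has no Puiseux expansion in $\lambda$.

**Remark 2.** A network can have a small residual at useless weights such as $\theta=0$. Part 2 says that our limit is also at least as good as every guide. If $F$ is finite and coercive and the guides are dense, then $F(\widehat x)=\inf\mathcal F$, whether or not the infimum is attained. The guides affect (7) only through $N_0$.

**Remark 3.** The constant $N_0$ depends on the instance, on $a$ and on the guides. We do not bound it, and it can be very large. Thus (7) improves the dependence on $\varepsilon$ for each fixed problem and is consistent with dimension-free lower bounds. We count passes in exact arithmetic, and Step 1 computes its nodes to $O(\log^2(1/\varepsilon))$ digits. The rate concerns the residual, and we claim none for $\|x_k-\widehat x\|$.

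## Examples

In this section, we apply the results to the two encoders of Li, Liu, and Fu. Both use
$$F(X)=\|AX-Y\|_{\mathrm F}^2+\alpha\|X\|_1,\qquad\alpha>0.$$
This function is coercive and semialgebraic, and it satisfies (A1). The same is true with the nuclear norm.

### Compressed Sensing

Here the activation is ReLU, which is not $C^1$. In (3), replace it by its Moreau envelope with parameter $e^{-(L+1)u}$, and call the resulting encoder $d_u$. On $\|\theta\|\le e^u$, the chain rule bounds the three quantities in (A2) by $Ce^{(3L+1)u}$. On the same ball, $\|d_u-d\|\le Ce^{-u}$.

Lemmas 2 and 3 below use the encoder only through these bounds and definability in $(u,\theta)$. The right side of (11) changes by $o(1)$ for each fixed guide. Hence parts 1 and 2 of Theorem 1 and Proposition 1 hold with $b=3L+1$. The residual is then computed with $d_{u_k}$, while the codes of the true ReLU encoder converge.

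### Image Denoising

Here the activation is tanh and the top layer is linear. Tanh, sigmoid and softplus are definable and have bounded first and second derivatives. The chain rule gives (A2) with $b=2L$. Thus parts 1–3 of Theorem 1 apply for every dictionary, data set and width, and the cost is $N_0+O(nL\log(1/\varepsilon))$ passes.

## Conclusion

We removed coercivity from the convergence theory of PCM for definable models. For sparse and low-rank coding, the codes produced by GDgE converge even when the weights diverge. The residual decreases linearly, with a ratio determined by the architecture. It remains open to bound $N_0$ for useful classes of data and to close the gap between Propositions 1 and 2.

## References

Attouch, H.; Bolte, J.; and Svaiter, B. F. 2013. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.* 137:91–129.

Böhm, A., and Wright, S. J. 2021. Variable smoothing for weakly convex composite functions. *J. Optim. Theory Appl.* 188:628–649.

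Brent, R.; Winograd, S.; and Wolfe, P. 1973. Optimal iterative processes for root-finding. *Numer. Math.* 20:327–341.

Charisopoulos, V., and Davis, D. 2022. A superlinearly convergent subgradient method for sharp semismooth problems. arXiv:2201.04611.

Chow, S.-N.; Mallet-Paret, J.; and Yorke, J. A. 1978. Finding zeroes of maps: Homotopy methods that are constructive with probability one. *Math. Comp.* 32:887–899.

Davis, D., and Jiang, L. 2022. A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. arXiv:2205.00064.

Drusvyatskiy, D., and Paquette, C. 2019. Efficiency of minimizing compositions of convex functions and smooth maps. *Math. Program.* 178:503–558.

Graña Drummond, L. M., and Peterzil, Y. 2002. The central path in smooth convex semidefinite programs. *Optimization* 51:207–233.

Ji, Z., and Telgarsky, M. 2020. Directional convergence and alignment in deep learning. In *Proc. Adv. Neural Inf. Process. Syst.*

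Kaiser, T., and Speissegger, P. 2019. Analytic continuations of log-exp-analytic germs. *Trans. Amer. Math. Soc.* 371:5203–5246.

Karapetyants, M.; Kolmogorov, V.; and Zapata, J. 2026. A superlinear arclength endgame for corank-one singular polynomial systems. arXiv:2607.06329.

Kong, W., and Monteiro, R. D. C. 2021. An accelerated inexact proximal point method for solving nonconvex-concave min-max problems. *SIAM J. Optim.* 31:2558–2585.

Lai, L., and Song, M. 2025. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868.

Li, J.; Liu, H.; and Fu, Y. 2018. Predictive coding machine for compressed sensing and image denoising. In *Proc. of the AAAI Conf. on Artif. Intell.*

Lion, J.-M., and Rolin, J.-P. 1997. Théorème de préparation pour les fonctions logarithmico-exponentielles. *Ann. Inst. Fourier* 47:859–884.

Morgan, A. P.; Sommese, A. J.; and Wampler, C. W. 1992. A power series method for computing singular solutions to nonlinear analytic systems. *Numer. Math.* 63:391–409.

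Pan, S.; Zheng, T.; and Li, J. 2026. Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization. arXiv:2609.14235.

Pauwels, E. 2016. The value function approach to convergence analysis in composite optimization. *Oper. Res. Lett.* 44:790–795.

van den Dries, L.; Macintyre, A.; and Marker, D. 1994. The elementary theory of restricted analytic fields with exponentiation. *Ann. of Math.* 140:183–205.

van den Dries, L., and Miller, C. 1996. Geometric categories and o-minimal structures. *Duke Math. J.* 84:497–540.

## Supplementary Materials

### Cited results

We use three known facts.

**(F1)** The structure $\mathbb R_{\mathrm{an,exp}}$ is o-minimal (see van den Dries and Miller 1996). In particular, it has $C^3$ cell decomposition, uniform finiteness and the fiber dimension formula. The germs at $+\infty$ of definable functions of $u$ form a field $\mathcal H$ closed under differentiation. Each germ is eventually monotone and of constant sign.

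**(F2)** Every definable function is given piecewise by compositions of constants, arithmetic operations, restricted analytic functions, $\exp$ and $\log$ (van den Dries, Macintyre, and Marker 1994).

**(F3)** Let $\varphi(x,y)$ be globally subanalytic, that is, definable without the unrestricted exponential, and let $y$ be scalar. Its domain has a finite globally subanalytic partition such that, on each piece, either $y$ is a function of $x$ or
$$\varphi=c_0|y-c|^{q_0}\,U\big(c_1|y-c|^{q_1},\dots,c_s|y-c|^{q_s}\big).$$
Here $c,c_i$ are globally subanalytic functions of $x$, and $q_i\in\mathbb Q$. The arguments of $U$ are bounded, and $U$ is analytic and positive near the closure of their range (Lion and Rolin 1997).

### Definable paths are almost holomorphic

The first lemma takes the place of a Puiseux expansion.

**Lemma 1.** *Let $\gamma$ be a definable curve in $\mathbb R^n$ with $\|\gamma(u)\|\le e^u$ for large $u$. There is a map $\Gamma$ such that, for all large $u$,*

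- *$\|\gamma(u)-\Gamma(u)\|\le e^{-u^3}$;*
- *$\Gamma$ is holomorphic near the disc $|\zeta-u|\le u/4$ and is bounded there by $e^{2u}$.*

*Proof.* Call a field $\mathbb R\subset\mathcal K\subset\mathcal H$ *closed* if it is closed under all globally subanalytic functions. Call it *log-closed* if, in addition, $\log|h|\in\mathcal K$ for all nonzero $h\in\mathcal K$. A positive germ $y$ is *new* over $\mathcal K$ if $y/|h|$ tends to $0$ or $\infty$ for every nonzero $h\in\mathcal K$. Write $\mathcal K\langle y\rangle$ for the closed field generated by $\mathcal K$ and $y$. A *monomial* is a germ $hy^q$ with $h\in\mathcal K$ and $q\in\mathbb Q$.

*Normal form.* If $\mathcal K$ is closed and $y$ is new, every nonzero element of $\mathcal K\langle y\rangle$ has the form
$$\mu_0\,U(\mu_1,\dots,\mu_s),\tag{8}$$
where the $\mu_i$ are monomials, $\mu_1,\dots,\mu_s\to0$, and $U$ is analytic near $0$ with $U(0)=1$.

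To see this, apply (F3). Its first case is excluded because $y\notin\mathcal K$. We can write $|y-c|$ as $y(1-c/y)$ with $c/y\to0$, or as $|c|(1-y/c)$ with $y/c\to0$. A bounded monomial either tends to zero or lies in $\mathcal K$, and in the latter case we subtract its limit. This gives (8).

Now let $\mathcal K$ be log-closed, $\varphi\in\mathcal K$ and $y=e^\varphi\notin\mathcal K$. Then $y$ is new. Otherwise some $\varphi-\log|h|$ would be bounded, and the restricted exponential would put $y$ in $\mathcal K$. By (8), $\mathcal K\langle y\rangle$ is again log-closed.

Let $S=\{\zeta:|\arg\zeta|<1/3\}$. Statements on $S$ are meant for large $|\zeta|$, with a threshold depending on the germ. Call a closed field *sectorial* if:

- it is closed under differentiation;
- each of its germs extends holomorphically to $S$;
- each germ tending to $0$ also tends to $0$ uniformly on $S$.

By (8), this property passes from $\mathcal K$ to $\mathcal K\langle y\rangle$ for a new $y$ under three conditions: $y'\in\mathcal K\langle y\rangle$, the powers $y^q$ extend to $S$, and every monomial tending to $0$ does so on $S$.

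*Iterated logarithms.* Starting from $\mathbb R$, adjoin $\ell_0=u$, $\ell_1=\log u$, $\ell_2=\log\log u$, and so on. By (8) and induction, each nonzero element at stage $j$ is $c\,\ell_0^{q_0}\cdots\ell_j^{q_j}(1+o(1))$. Hence $\ell_{j+1}$ is new. Since $|\ell_i(\zeta)|/\ell_i(|\zeta|)\to1$ on $S$, every stage is sectorial. The union is sectorial and log-closed.

*Moderate exponentials.* Let $\mathcal O$ be the ring of germs bounded in absolute value by $\exp(Cu^3)$ for some $C$. Let $\mathfrak m$ be its ideal of germs bounded by $\exp(-Cu^3)$ for every $C$. By Zorn's lemma, there is a maximal sectorial log-closed field $\mathcal K_0\subset\mathcal O$ containing the iterated logarithms. We claim that
$$\varphi\in\mathcal K_0,\quad\varphi=O(u^3)\quad\Longrightarrow\quad e^\varphi\in\mathcal K_0.\tag{9}$$

Suppose not, and adjoin $y=e^\varphi$. By (8), the larger field lies in $\mathcal O$. A nonzero monomial tending to $0$ equals $\pm e^{-\psi}$, where $\psi\in\mathcal K_0$, $\psi\to+\infty$ and $\psi=O(u^3)$. By l'Hôpital's rule, the limit of $u\psi'/\psi$ lies in $[0,3]$.

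Since $\mathcal K_0$ is sectorial, $|\zeta\psi'/\psi|\le4$ and $|\psi|\to\infty$ on $S$. Integration along circular arcs from the real axis gives $|\arg\psi|\le4/3<\pi/2$. Thus $e^{-\psi}\to0$ on $S$. The larger field is therefore sectorial, contrary to maximality. This proves (9).

*All exponentials.* Take a maximal log-closed field $\mathcal K_1\supset\mathcal K_0$ with
$$\mathcal K_1\cap\mathcal O\subset\mathcal K_0+\mathfrak m.$$
Suppose that $\varphi\in\mathcal K_1$ and $y=e^\varphi\notin\mathcal K_1$. For a nonzero monomial $hy^q$ with $q\ne0$, put $\psi=\log|h|+q\varphi$.

If $\psi=O(u^3)$, then $\psi=\psi_0+\delta$ with $\psi_0\in\mathcal K_0$ and $\delta\in\mathfrak m\cap\mathcal K_1$. By (9), $e^\psi\in\mathcal K_1$, and so $y\in\mathcal K_1$, which is false. Hence $|\psi|/u^3\to\infty$. The monomial thus lies in $\mathfrak m$ or outside $\mathcal O$.

It follows that every monomial in $\mathcal O$ lies in $\mathcal K_0+\mathfrak m$. Write a nonzero element of $\mathcal K_1\langle y\rangle\cap\mathcal O$ in the form (8), and replace each $\mu_i$ by its $\mathcal K_0$ part. The result lies in $\mathcal K_0$. The change lies in $\mathfrak m$, because $U$ is Lipschitz near $0$. This contradicts maximality. So $\mathcal K_1$ is closed under $\exp$, and (F2) gives $\mathcal K_1=\mathcal H$.

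We can now write $\gamma=\Gamma+\delta$, with the coordinates of $\Gamma$ in $\mathcal K_0$ and those of $\delta$ in $\mathfrak m$. The coordinates of $e^{-3u/2}\Gamma$ lie in $\mathcal K_0$ and tend to zero. Hence $\|\Gamma(\zeta)\|\le e^{3\operatorname{Re}\zeta/2}$ on $S$. The disc $|\zeta-u|\le u/4$ lies in $S$, and the bound there is at most $e^{15u/8}$. ∎

### The branches are well conditioned

Put $\kappa=6b+7$ and $E=E(u)=e^{\kappa u}$. Then $K\ge17\kappa$.

**Lemma 2.** *For almost every $a$, there are finitely many definable $C^1$ curves $\gamma_i$, called branches, such that the following hold for all large $u$.*

*(a) $G_u(\gamma_i(u))=0$ and $\|\gamma_i(u)\|<e^u$.*

*(b) If $\|\theta\|<e^u$ and $\|G_u(\theta)\|\le1/E$, then $\|\theta-\gamma_i(u)\|\le E\|G_u(\theta)\|$ for some $i$.*

*(c) On the ball of radius $1/E$ about $\gamma_i(u)$, the map $G_u$ is $C^2$, and $\|DG_u\|$, $\|(DG_u)^{-1}\|$ and $\|D^2G_u\|$ are at most $E$.*

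*Proof.* Let $T_u(\theta)=\theta+e^u\nabla H_u(\theta)$, so that $G_u=e^{-u}(T_u-a)$. The gradient of $f+g_\lambda$ is $Ce^u$-Lipschitz and has norm at most $Ce^u(1+\|x\|)$. By (A2), $T_u$ is $\Lambda$-Lipschitz on $\|\theta\|<e^u$, with $\Lambda=Ce^{(2b+2)u}$.

The definable set
$$\{(a,u,\theta):u>1,\ \|\theta\|<e^u,\ T_u(\theta)=a\}$$
has dimension $n+1$. Its fiber over $(a,u)$ is therefore finite outside a set of dimension at most $n$. Decompose the $(a,u)$-space into cells, with $u$ as the last coordinate, so that over each open cell the fibers are listed by finitely many definable $C^3$ maps $\gamma_i(a,u)$. Refine the decomposition so that, on open cells, every partial derivative of order at most three of every coordinate of these maps has constant sign, possibly zero.

Almost every $a$ lies in an open cell of the induced decomposition of $\mathbb R^n$. Fix such an $a$. The top cell above it contains $W\times(\bar u,\infty)$ for some cube $W$ centered at $a$ and some $\bar u$. Put $\gamma_i(u)=\gamma_i(a,u)$. This gives (a).

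Suppose a smooth function is bounded by $M$ on a cube and is convex or concave in each variable separately. At distance at least $\delta$ from the boundary, its first partial derivatives are bounded by $2M/\delta$. By the sign conditions, this applies to the coordinates of $\gamma_i(\cdot,u)$, and then to their first partial derivatives on a smaller cube. So there is a closed ball $W'$ about $a$, with radius $\rho$ independent of $u$, on which
$$\|D_a\gamma_i\|+\|D_a^2\gamma_i\|\le Ce^u.\tag{10}$$

For $\theta$ as in (b), the point $a'=T_u(\theta)=a+e^uG_u(\theta)$ lies in $W'$. Hence $\theta=\gamma_i(a',u)$ for some $i$. By (10), $\|\theta-\gamma_i(u)\|\le Ce^{2u}\|G_u(\theta)\|$, which proves (b).

For (c), the identity $T_u(\gamma_i(a',u))=a'$ gives
$$\|\gamma_i(a',u)-\gamma_i(a'',u)\|\ge\|a'-a''\|/\Lambda.$$
Thus $\gamma_i(\cdot,u)$ is a $C^3$ diffeomorphism from the interior of $W'$ onto an open set. The boundary of this set lies in the image of $\partial W'$, so the set contains the open ball of radius $\rho/\Lambda$ about $\gamma_i(u)$. On this ball $T_u$ is the inverse map, and
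$$\|DT_u\|\le\Lambda,\qquad\|(DT_u)^{-1}\|\le Ce^u,\qquad\|D^2T_u\|\le Ce^u\Lambda^3.$$
The corresponding quantities for $G_u$ are at most $Ce^{(6b+6)u}\le E$ for large $u$. ∎

### The prediction stays on its branch

**Lemma 3.** *Let $a$ be as in Lemma 2, let $\gamma$ be a branch, and put $E_k=E(u_k)$. For all large $k$,*
$$\|\theta_{k-1}-\gamma(u_{k-1})\|\le E_{k-1}\lambda_{k-1}^K\quad\Longrightarrow\quad\|\widetilde\theta_k-\gamma(u_k)\|\le\lambda_k^K/E_k.$$

*Proof.* We use the notation of Step 1. For large $u$, all nodes lie in $[u,u+1]$.

Consider one Newton step at a node $t$. Put $E=E(t)$ and suppose $\delta=\|y-\gamma(t)\|\le E^{-8}$. By Lemma 2(c), $\sigma\le E\delta$, and $\sigma=0$ only if $\delta=0$. For $\delta>0$,
$$\|B-DG_t(\gamma(t))\|\le2\sqrt n\,E^2\delta,$$
so $\|B^{-1}\|\le2E$. The new error is at most
$$2E\,(2\sqrt n\,E^2+E)\,\delta^2\le E^4\delta^2\le\delta^{3/2}.$$
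Since $K\ge17\kappa$, this applies whenever $\delta\le h^{1/2}$. By (5), a starting error of at most $h^{\max\{j,1\}/2}$ therefore yields
$$\|y_j-\gamma(t_j)\|\le h^{2m}.$$

We verify the starting error by induction on $j$. For $j=0$, it is at most $E(u)h\le h^{1/2}$.

For $j\ge1$, take $\Gamma$ from Lemma 1. For large $u$ we have $e^{-u^3}\le h^{2m}$, so $\|y_i-\Gamma(t_i)\|\le2h^{2m}$ for $i<j$. When (6) is applied to exact values of $\Gamma$, its error is a $j$th finite difference. By Cauchy's estimate on discs of radius $u/5$, this error is at most
$$h^j\,j!\,(5/u)^je^{2u}\le e^{2u}(15Kh)^j,$$
where we used $j\le m\le3Ku$. The starting error is thus at most
$$e^{2u}(15Kh)^j+2^{j+1}h^{2m}\le h^{j/2}.$$
This completes the induction.

Let $Q$ interpolate the exact values of $\Gamma$ at the nodes. Hermite's formula gives
$$\Gamma(u_k)-Q(u_k)=\frac1{2\pi\mathrm i}\oint_{|\zeta-u|=u/4}\frac{\Gamma(\zeta)}{\zeta-u_k}\prod_{j=0}^m\frac{u_k-t_j}{\zeta-t_j}\,d\zeta.$$
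Here $|u_k-t_j|\le u/20$, while $|\zeta-t_j|$ and $|\zeta-u_k|$ are at least $u/5$. So the norm of this error is at most $e^{2u}4^{-m}$. Each Lagrange weight at $u_k$ has modulus at most $(u/h)^m$. Therefore
$$\|\widetilde\theta_k-\gamma(u_k)\|\le e^{2u}4^{-m}+2(m+1)(uh)^m+h^{2m}\le e^{-2Ku}.$$
Finally, $2K\ge1.05(K+\kappa)$, so $e^{-2Ku}\le\lambda_k^K/E_k$. ∎

### Proof of Theorem 1

Fix $a$ as in Lemma 2. Steps 2 and 3, together with $g_\lambda\le g$, give
$$\Phi_{u_k}(\theta_k)\le\mathcal F(\xi_j)+\lambda_k\Big(1+\tfrac12\|\xi_j-a\|^2\Big)\qquad(j\le k).\tag{11}$$
Taking $j=1$ bounds the left side by a constant $M$. Since $f,g\ge0$,
$$\|\theta_k-a\|\le\sqrt{2M/\lambda_k},\qquad\|x_k-z_k\|\le\sqrt{2M\lambda_k}.$$
As $v_k=G_{u_k}(\theta_k)-\lambda_k(\theta_k-a)$, we obtain
$$r(\theta_k)\le\sqrt{2M\lambda_k}+\lambda_k^K\le Ce^{-u_k/2}.\tag{12}$$

*There are finitely many switches.* For large $k$, we have $\|\theta_k\|<e^{u_k}$. By Lemma 2(b), $\theta_k$ is within $E_k\lambda_k^K$ of some $\gamma_{i_k}(u_k)$. By Lemma 3, $\widetilde\theta_k$ is within $\lambda_k^K/E_k$ of $\gamma_{i_{k-1}}(u_k)$. Lemma 2(c) then shows that $\widetilde\theta_k$ already meets the tolerance of Step 3. If there is no switch, then $\theta_k=\widetilde\theta_k$, and we choose $i_k=i_{k-1}$.

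The branch values $V_i(u)=\Phi_u(\gamma_i(u))$ are definable. By (F1), their order, including ties, is fixed for large $u$. Within distance $E_k\lambda_k^K$ of $\gamma_i(u_k)$, the function $\Phi_{u_k}$ differs from $V_i(u_k)$ by at most $E_k^3\lambda_k^{2K}/2<\lambda_k/2$. Hence a switch at a large $k$ implies
$$V_{i_k}(u_k)<V_{i_{k-1}}(u_k).$$
This can happen only finitely often. So there is one branch $\gamma$ such that, for all large $k$,
$$\theta_k=\widetilde\theta_k,\qquad\|\theta_k-\gamma(u_k)\|\le\lambda_k^K.\tag{13}$$
By (A2) and $K>b$, also $x_k-d(\gamma(u_k))\to0$.

*Part 1.* The residual tends to zero by (12). By (F1), either $\gamma$ converges, or $\|\gamma\|\to\infty$ and the bounded definable curve $\gamma/\|\gamma\|$ converges. Now apply (13).

*Part 2.* Let $L_f$ be the Lipschitz constant of $\nabla f$. Since $f\ge0$, we have $\|\nabla f(x_k)\|^2\le2L_ff(x_k)\le2L_fM$. Thus
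$$F(z_k)\le\Phi_{u_k}(\theta_k)+o(1).$$
If $F$ is coercive, then $z_k$ and $x_k$ are bounded. The same is true if $\theta_k$ converges. Each coordinate of $d\circ\gamma$ is eventually monotone and is bounded along $u_k$. So $d(\gamma(u))$, $x_k$ and $z_k$ have a common finite limit $\widehat x$. Lower semicontinuity and (11) give $F(\widehat x)\le\mathcal F(\xi_j)$ for every $j$.

*Part 3.* The function $V(u)=\Phi_u(\gamma(u))$ is definable and bounded along $u_k$, so it converges. Its derivative has a limit by (F1), and that limit must be zero. Since $G_u(\gamma(u))=0$ and $\partial_\lambda g_\lambda=-\frac12\|\nabla g_\lambda\|^2$,
$$V'(u)=\frac\lambda2\big\|\nabla g_\lambda(d(\gamma(u)))\big\|^2-\frac\lambda2\|\gamma(u)-a\|^2.$$
The convex function $g$ is Lipschitz near $\widehat x$, and $\|\nabla g_\lambda(x)\|\le\operatorname{dist}(0,\partial g(x))$. So the first term tends to zero, and therefore $\lambda\|\gamma(u)-a\|^2\to0$. By (13) and the formula for $v_k$, we get $(1+\|\theta_k\|)\|v_k\|\to0$.

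Suppose $\theta_k\to\widehat\theta$. The bounded sequence $w_k$ has a cluster point $\widehat w\in\partial g(\widehat x)$, and
$$\nabla d(\widehat\theta)^\top\big(\nabla f(\widehat x)+\widehat w\big)=0.$$
The subgradient inequality for $g$ gives $\mathcal F(\theta)\ge\mathcal F(\widehat\theta)+o(\|\theta-\widehat\theta\|)$. Hence zero is a Fréchet subgradient, and so a limiting subgradient, of $\mathcal F$ at $\widehat\theta$.

*Part 4.* If $g$ is $L_g$-Lipschitz, then $g\le g_\lambda+\lambda L_g^2/2$. Thus $\mathcal F(\theta_k)$ is bounded, and coercivity bounds $\theta_k$. Parts 1–3 now apply. ∎

### Proof of Proposition 1

Since $m!\ge(m/e)^m$, equation (5) gives
$$\sum_{j=0}^m\nu_j\le m+1+\frac{\log(4m)+m\log(4e)}{\log(3/2)}=O(m).$$
So Step 1 of iteration $k$ takes $O(nKu_k)$ passes, with an absolute constant. Step 2 takes $k+1=O(u_k)$ passes. By (13), Step 3 makes no descent step after finitely many iterations.

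The $u_k$ grow geometrically, so the first $k$ iterations take $N_0'+O(nKu_k)$ passes for some constant $N_0'$. By (12), $r(\theta_k)\le\varepsilon$ whenever $u_k\ge2\log(C/\varepsilon)$, where we may assume $C\ge e$. The first such index has $u_k\le2.1\log(C/\varepsilon)$. Absorbing the term in $\log C$ into $N_0$ gives (7). ∎

### Proof of Proposition 2

We use an interpolating adversary, in the tradition of Brent, Winograd, and Wolfe (1973). Let $I=[-1/10,1/10]$ and $|c|<1/20$. Let $A_+$ and $A_-$ be holomorphic on $|v|<2$, real on the real axis, and bounded by $\eta$. Put $f(c)=0$ and
$$f(c\pm t)=t^2\Big(1+A_\pm\big(1/\log(1/t)\big)\Big)\qquad(t>0,\ c\pm t\in I).$$
Extend $f$ outside $I$ as a $C^1$ function with $f''=2$.

For a small absolute $\eta$, Cauchy's estimates give $1\le f''\le3$ away from $c$ and the endpoints of $I$. Thus (A1)–(A3) hold, and $r(\theta)=|f'(\theta)|\ge|\theta-c|$. Answers outside $I$ are determined by the values and derivatives at the endpoints, which we treat as already queried.

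Put $\rho_N=\exp(-(N+N_1)^3)$, and start with $c=0$ and $A_\pm=0$. If query $N+1$ is within $2\rho_{N+1}$ of $c$, move $c$ by $4\rho_{N+1}$ before answering. For large $N_1$, we have $\sum_{j>N}4\rho_j\le\rho_N$. So query $N$ stays at distance at least $\rho_N$ from all later centers and from their limit.

It remains to preserve the earlier answers during a move. Work on one side of the center, with $A=A_+$ or $A_-$. Write the distance to the new center as $t=e^{-1/v}$ and the distance to the old one as $\tilde t=t\pm4\rho_{N+1}$. Near the earlier queries, the old function equals $t^2(1+A(v)+D(v))$, where
$$D(v)=(\tilde t/t)^2\Big(1+A\Big(\frac{v}{1-v\log(\tilde t/t)}\Big)\Big)-1-A(v).$$
The earlier queries in $I$ on this side correspond to at most $N+1$ nodes in $[1/\ell,1]$, where $\ell=(N+N_1)^3$.

For complex $v$ within $1/(2\ell^2)$ of that interval, $|1/v|\le\ell+1$. Hence $\tilde t/t=1+O(\rho_{N+1}/\rho_N)$ there, and $D$ is holomorphic with $D=O(\rho_{N+1}/\rho_N)$.

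Add to $A$ the Hermite interpolant of $D$ at the doubled nodes. This preserves all earlier values and derivatives. By Cauchy's estimate, a divided difference of $D$ of order $j$ is $O((2\ell^2)^j\rho_{N+1}/\rho_N)$. Newton's interpolation formula then bounds the correction on $|v|<2$ by
$$O\Big((6\ell^2)^{2N+2}\,e^{-3(N+N_1)^2}\Big).$$
For a large absolute $N_1$, these bounds sum to less than $\eta$. So $c$ and $A_\pm$ converge to an admissible instance, which by continuity agrees with every answer given. On it, query $N$ has residual at least $\rho_N$. ∎
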